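# High-gain convergence rate of an event-triggered parameter estimator: when fewer transmissions are faster

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how regressor-driven event triggering changes the speed of a noise-free gradient estimator at high gain $\gamma$ and small thresholds of order $\varepsilon$. We consider smooth regressors of constant, deficient rank whose local information matrices never stop moving, together with nonresonant thresholds. We derive an explicit reduced equation for the estimation error. For periodic, persistently exciting regressors, it shows that thresholds proportional to $1/\gamma$ give strictly faster convergence than continuous communication at the same large gain. If asynchronous samples cannot raise the rank of the regressor, the rate is of exact order $1/\gamma+\varepsilon$. If they can raise it to full rank and the regressor is also analytic, small fixed thresholds make the rate grow linearly with $\gamma$, whereas under continuous communication it is bounded over all gains.

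## 1. Introduction

Linear regression with a time-varying regressor underlies much of adaptive control and identification. When the data come from a sensor network, the speed of the estimator is usually weighed against the number of messages. This article asks whether the two are really in conflict: does raising the triggering thresholds slow a gradient estimator down?

Gradient estimators converge exponentially under persistent excitation (PE) (Anderson, 1977). A large gain does not make them fast. In fixed dimension, their worst-case rate is of order $1/\gamma$ for large $\gamma$ (Chitour et al., 2021). Known remedies modify the estimator. Regressor extension stacks filtered or delayed copies of the data (Aranovskiy et al., 2017; Ortega et al., 2021), and concurrent learning stores selected samples (Chowdhary et al., 2013).

For sensor networks, Méndez-Castillo et al. (2026) combine the unmodified estimator with a send-on-delta rule (Miskowicz, 2006) applied to each local information matrix. Their guaranteed rate decreases with the thresholds, and their experiment, run at $\gamma=0.1$, shows convergence times that increase with them. At high gain their design condition admits only thresholds of order $\gamma^{-2}$. We show that the opposite trend appears at thresholds of order $\gamma^{-1}$ when the simultaneous measurements do not determine the parameter.

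The closest asymptotic results come from physics. The first-order loss from a smoothly moving kernel is given by the adiabatic expansion of Avron et al. (2012, Theorem 6), and the first term of our formula is theirs. Schulman (1998) compares continuous and pulsed observation in the quantum Zeno effect. Nulton et al. (1985) and Large and Sivak (2019) compute the dissipation caused by driving a system in steps. For a single clock, the hyperbolic cotangent that appears below is the sum of the geometric series in the latter's harmonic example. These works involve at most one sequence of steps. Here each sensor has its own signal-dependent clock, and asynchronous updates can destroy the kernel. To our knowledge, the rate has not been determined in this situation.

Under the regularity, rank and nonresonance assumptions of Section 3, we obtain the following.

- We derive an explicit reduced equation for the error at high gain and small thresholds. For periodic regressors, it gives the decay rate to first order.
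- For periodic PE regressors, we prove that thresholds proportional to $1/\gamma$ are strictly faster than continuous communication at the same large gain. Under a further spectral condition, the leading term of the rate increases strictly with the threshold scale.
- For analytic periodic PE regressors whose asynchronous samples can have full rank, we prove that small thresholds allow arbitrarily fast convergence. No gain achieves this under continuous communication.

## 2. Problem Statement

Sensor $i\in\{1,\dots,N\}$ measures $y_i(t)=C_i(t)\theta$, where $C_i(t)\in\mathbb R^{p_i\times n}$ and $\theta\in\mathbb R^n$ is unknown. Let $C$ be the vertical stack of the $C_i$, and put $M_i=C_i^\top C_i$ and $M=\sum_iM_i$. Norms are Euclidean or spectral. The scheme of Méndez-Castillo et al. (2026), with each event taken at the first threshold crossing, is

$$
\begin{aligned}
&\tau^i_0=0,\qquad \tau^i_{k+1}=\inf\{t>\tau^i_k:\|M_i(t)-M_i(\tau^i_k)\|\ge\Delta_i\},\\
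&\tilde C_i(t)=C_i(\tau_k^i),\quad \tilde y_i(t)=y_i(\tau^i_k)\qquad\text{for }t\in[\tau^i_k,\tau^i_{k+1}),\\
&\dot{\hat\theta}=-\gamma\,\tilde C^\top(\tilde C\hat\theta-\tilde y),
\end{aligned}\tag{1}
$$

where $\tilde C$ and $\tilde y$ stack the held data. The error $x=\hat\theta-\theta$ obeys

$$\dot x=-\gamma\tilde Mx,\qquad \tilde M=\tilde C^\top\tilde C.\tag{2}$$

We write $\Delta_i=\varepsilon\delta_i$ with fixed weights $\delta_i>0$. The value $\varepsilon=0$ denotes continuous communication, $\tilde M=M$. With $\Phi$ the transition matrix of (2), we seek the decay rate

$$r(\gamma,\varepsilon)=-\limsup_{t\to\infty}t^{-1}\log\|\Phi(t,0)\|$$

for each given regressor. Even when $C$ is periodic, (2) is in general not periodic, so Floquet theory does not apply to it.

## 3. Main results

**Assumption 1.** The regressor is twice continuously differentiable on $\mathbb R$, and $C,\dot C,\ddot C$ are bounded. The kernel of $M(t)$ has constant dimension $d$, with $1\le d<n$. The nonzero eigenvalues of $M(t)$ and the speeds $v_i(t)=\|\dot M_i(t)\|$ are bounded below by a positive constant.

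For a periodic $C^2$ regressor, this says only that the rank is constant and less than $n$, and that no $\dot M_i$ vanishes. The next condition keeps the sensors from firing in lockstep.

**Assumption 2.** For each nonzero $\mathbf k\in\mathbb Z^N$, the function $w_{\mathbf k}=\sum_ik_iv_i/\delta_i$ satisfies

$$\lim_{\alpha\to0}\ \sup_{s}\ \operatorname{meas}\{t\in[s,s+1]:|w_{\mathbf k}(t)|\le\alpha\}=0.$$

**Proposition 1.** *Under Assumption 1, Assumption 2 always holds if $N=1$. If $C$ is periodic, it holds for almost every $(\delta_1,\dots,\delta_N)$.*

*Proof.* For $N=1$, $|w_{\mathbf k}|$ is bounded below. In general, for fixed $t$ and $\mathbf k$, the equation $w_{\mathbf k}(t)=0$ confines $(1/\delta_i)_i$ to a hyperplane. By Fubini's theorem, for almost all weights every $w_{\mathbf k}$ has a null zero set. Continuity of measure and periodicity give the claim. ∎

We now define the reduced equation. Let $P(t)$ be the orthogonal projector onto $\ker M(t)$. Let $U(t)\in\mathbb R^{n\times d}$ solve $\dot U=\dot PU$, starting from an orthonormal basis of $\ker M(0)$. Its columns remain an orthonormal basis of $\ker M(t)$ (Kato, 1950). Let $E_i$ be the coordinate projector onto the rows of sensor $i$, and let $\dagger$ denote the pseudoinverse. Set

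$$A_i=C^\dagger E_i\dot CU,\quad R_i=(I-CC^\dagger)E_i\dot CU,\quad A=\sum_iA_i,\quad h_i=\frac{\Delta_i}{v_i}.$$

Since $C_iU=0$, we have $A_i=M^\dagger\dot M_iU$, $U^\top A_i=0$ and $\dot U=-A$.

Let $L(s)=\coth s-1/s$ with $L(0)=0$. This function increases strictly from $0$ to $1$ on $[0,\infty)$. Define the $d\times d$ matrices

$$
\begin{aligned}
Q&=\frac1\gamma A^\top M^\dagger A+\sum_i\frac{h_i}2A_i^\top L\!\Big(\frac{\gamma h_iM}2\Big)A_i+\gamma S,\\
S&=\frac14\Big(\sum_ih_iR_i\Big)^{\!\top}\Big(\sum_ih_iR_i\Big)+\frac1{12}\sum_ih_i^2R_i^\top R_i,\\
K&=Q+\Omega,\qquad \Omega=\sum_i\frac{h_i}2\big(A^\top A_i-A_i^\top A\big).
\end{aligned}\tag{3}
$$

Only the first term of $Q$ is present under continuous communication. Triggering adds two positive semidefinite terms and the skew-symmetric term $\Omega$. Let $X(t,s)$ be the transition matrix of $\dot\xi=-K(t)\xi$, and write $\langle K\rangle=\lim_{t\to\infty}t^{-1}\int_0^tK$.

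The *asynchronous rank* of the network is

$$q=\max_{t_1,\dots,t_N}\operatorname{rank}\sum_iM_i(t_i)\ \ge\ n-d.$$

We call the network *redundant* if $q>n-d$. A regressor of full row rank is not redundant. Put $\chi=1$ for a redundant network and $\chi=0$ otherwise, and define

$$\mu=\gamma^{-1}+\varepsilon,\qquad \eta=\mu+\chi\gamma\varepsilon^2.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\varepsilon\ge0$.*

*(a) Fix $\ell>0$. As $\mu\to0$ with $\eta$ bounded,*

$$\Phi(t,s)=U(t)X(t,s)U(s)^\top+o(1),\tag{4}$$

*uniformly for $s\ge0$ and $1\le t-s\le\ell/\eta$.*

*(b) If $C$ is periodic, then $\langle K\rangle$ exists and, as $\eta\to0$,*

$$r(\gamma,\varepsilon)=\min\operatorname{Re}\operatorname{spec}\langle K\rangle+o(\eta).\tag{5}$$

For a nonredundant network, the theorem imposes no relation between $\gamma\to\infty$ and $\varepsilon\to0$. To compare rates, we add the usual excitation condition.

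**Assumption 3.** The regressor is $T$-periodic and $\int_0^TM\,dt\succ0$.

The frame then returns after one period up to the orthogonal matrix $H=U(0)^\top U(T)$.

**Corollary 1.** *Let Assumptions 1–3 hold. There are constants $c,c'>0$ such that the following statements hold.*

*(a) For every $\beta\ge0$, the limit $f(\beta)=\lim_{\gamma\to\infty}\gamma\,r(\gamma,\beta/\gamma)$ exists and is at least $c(1+\beta)$. Moreover,*

$$f(\beta)>f(0)\qquad\text{for all }\beta>0.$$

*(b) The function $f$ is strictly increasing if $N=1$ or if $H$ has simple eigenvalues over $\mathbb C$. The latter condition always holds when $d=1$.*

*(c) If the network is not redundant and $\mu$ is small enough, then*

$$c\,(\gamma^{-1}+\varepsilon)\le r(\gamma,\varepsilon)\le c'(\gamma^{-1}+\varepsilon).$$

By Lemma 1 below, the transmission frequency is of order $1/\varepsilon$. In the setting of (b), sending fewer messages therefore gives faster convergence. These comparisons are at equal gain. With enough redundancy, triggering also beats continuous communication at its best gain.

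**Theorem 2.** *Let Assumptions 1–3 hold. Then $\sup_{\gamma>0}r(\gamma,0)<\infty$. If $C$ is real analytic and $q=n$, there are $c,\varepsilon_0>0$ and an integer $\nu$ such that*

$$r(\gamma,\varepsilon)\ge c\,\gamma\,\varepsilon^{\nu}\qquad\text{for all }\gamma>0,\ 0<\varepsilon<\varepsilon_0.\tag{6}$$

*If $C$ is real analytic and $d=1$, then for all sufficiently small $\varepsilon>0$ the rate is unbounded in $\gamma$ if and only if the network is redundant.*

For example, $n$ copies of one scalar PE sensor have $q=n$, although their simultaneous measurements have rank one. Their stale samples act as a regressor extension.

## 4. Convergence analysis

We first describe the event clocks, then split the error into a slow and a fast part, and finally eliminate the fast part. Assumptions 1 and 2 are in force, and $\varepsilon>0$ is small unless stated otherwise.

All estimates are uniform in time. Their constants depend only on $C$, the weights and the bound on $\eta$, and $c$ denotes a positive constant that may change. The first two lemmas do not involve $\gamma$. By Assumption 1, the functions $P,U,M^\dagger,A_i,R_i,v_i$ and $1/v_i$ are bounded and Lipschitz.

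Let $\phi_i$ be the piecewise linear function with $\phi_i(\tau^i_k)=k$, and let $u_i$ be its fractional part. For $t\in[\tau_k^i,\tau_{k+1}^i)$, let $a_i(t)=t-\tau_k^i$ be the age of the held sample.

**Lemma 1.** *We have $\tau^i_{k+1}-\tau^i_k=h_i(\tau^i_k)+O(\varepsilon^2)$. Consequently,*

$$h_i\dot\phi_i=1+O(\varepsilon),\qquad a_i=h_iu_i+O(\varepsilon^2).\tag{7}$$

*Proof.* Taylor's formula gives $\|M_i(\tau+s)-M_i(\tau)\|=sv_i(\tau)+O(s^2)$. This exceeds $\Delta_i$ at $s=2h_i(\tau)$. The first crossing thus has $s=O(\varepsilon)$ and satisfies $sv_i(\tau)=\Delta_i+O(\varepsilon^2)$. Since $h_i/\varepsilon$ is Lipschitz, (7) follows. ∎

Call a function $g$ *slow* if $g=O(1)$ and $g(t)-g(s)=O(\varepsilon+|t-s|)$. The next lemma says that, against slow functions, the phases behave as independent uniform variables.

**Lemma 2.** *As $\varepsilon\to0$, the following hold uniformly over intervals $J\subset[0,\infty)$ of length at most one and over functions $g$ with given implicit constants.*

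*(i) If $g$ is slow and $p$ is a fixed polynomial, then*

$$\int_Jg(t)\,p(u_1(t),\dots,u_N(t))\,dt=\int_Jg\,dt\int_{[0,1]^N}p\,du+o(1).$$

*(ii) Let $g(t,u)$ be slow in $t$, uniformly in $u\in[0,1]$, with total variation $O(1)$ in $u$. For $j\ne i$, summing over the events $\tau\in J$ of sensor $i$,*

$$\sum_\tau h_i(\tau)\,g(\tau,u_j(\tau))=\int_J\int_0^1g(t,u)\,du\,dt+o(1).$$

*Any of the values $u_j(\tau)=0$ may be replaced by $1$. If $g$ does not depend on $u$, no second sensor is needed.*

*Proof.* Fix $\mathbf k\ne0$ and set $w=w_{\mathbf k}$ and $\zeta=\exp(2\pi\mathrm i\sum_jk_j\phi_j)$. By (7), $\varepsilon\dot\zeta=2\pi\mathrm i\,(w+O(\varepsilon))\zeta$. For $\alpha>0$, write

$$1=\psi w+\frac{\alpha^2}{|w|^2+\alpha^2},\qquad\psi=\frac{\bar w}{|w|^2+\alpha^2}.$$

The function $\psi$ is bounded and Lipschitz, so integration by parts gives

$$\Big|\int_J\zeta\,dt\Big|\le O_\alpha(\varepsilon)+\int_J\frac{\alpha^2}{|w|^2+\alpha^2}\,dt.\tag{8}$$

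The last integral is at most $\alpha+\operatorname{meas}\{t\in J:|w|\le\sqrt\alpha\}$. By Assumption 2, $\int_J\zeta\to0$ uniformly.

Next fix an integer $l\ne0$ and set $\zeta_m=\exp(2\pi\mathrm i\,l\phi_j(\tau^i_m))$. Lemma 1 gives

$$\zeta_{m+1}-\zeta_m=(w(\tau_m^i)+O(\varepsilon))\zeta_m,\qquad\text{now with }w=e^{2\pi\mathrm i\,lh_i/h_j}-1.$$

Summation by parts bounds $\varepsilon|\sum_{\tau_m^i\in J}\zeta_m|$ by a constant times the right side of (8). This $w$ is small only where $lv_j/\delta_j-l'v_i/\delta_i$ is small for one of finitely many integers $l'$. By Assumption 2, these sums also tend to zero uniformly.

We use two classical facts (Kuipers and Niederreiter, 1974). By Weyl's criterion, probability measures on a torus whose nonzero Fourier coefficients tend to zero converge weakly to Lebesgue measure. In dimension one their discrepancy then tends to zero. By Koksma's inequality, the average of a function over a point set differs from its integral by at most its variation times the discrepancy.

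Cut $J$ into pieces of fixed length $\vartheta$ and one shorter remainder. Discard the remainder and freeze $t$ in $g$ and $h_i$ on each piece, at a total cost $O(\vartheta+\varepsilon)$. The two facts apply along any sequence of such pieces as $\varepsilon\to0$, and hence uniformly. Letting $\vartheta\to0$ afterwards proves (i) and (ii).

The proportion of events with $u_j=0$ is at most the discrepancy, so these values are immaterial. If $g$ does not depend on $u$, the sum is a Riemann sum by Lemma 1. ∎

Since $\tilde M=M+O(\varepsilon)$, the spectral projector $\tilde P$ for the $d$ smallest eigenvalues of $\tilde M$ is well defined. Fix $s_0\ge0$ and a solution of (2) with $\|x(s_0)\|\le1$, so that $\|x\|\le1$ thereafter. Define

$$\xi=U^\top\tilde Px,\quad z=(I-\tilde P)x,\quad B=\sum_ia_iA_i,\quad G=\sum_ia_iR_i.$$

Superscripts $\mp$ denote values just before and just after an event. Simultaneous events are processed one at a time in any order, and a sensor awaiting its turn has phase $1$.

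**Lemma 3.** *We have $K=O(\eta)$ and $x=U\xi+z+O(\varepsilon)$, and $\xi$ is slow. Between events,*

$$\dot\xi=-(A^\top B+\gamma G^\top G)\xi+O(\varepsilon\eta),\qquad\dot z=-\gamma(\tilde M+\tilde P)z.\tag{9}$$

*At an event of sensor $i$,*

$$
\begin{aligned}
z^+-z^-&=h_iA_i\xi^-+O(\varepsilon^2+\varepsilon\|z^-\|),\\
\xi^+-\xi^-&=h_i(B^+)^\top A_i\xi^--h_iA_i^\top z^-+O(\varepsilon^3+\varepsilon^2\|z^-\|).
\end{aligned}\tag{10}
$$

*Proof.* We have $\tilde M=M-\sum_ia_i\dot M_i+O(\varepsilon^2)$. First-order perturbation of the spectral projector, which is uniform because of the spectral gap, gives

$$\tilde P=P+BU^\top+UB^\top+O(\varepsilon^2).\tag{11}$$

Also $\tilde P-\tilde PUU^\top\tilde P=\tilde P(I-P)\tilde P=O(\varepsilon^2)$, so $\tilde Px=(U+B)\xi+O(\varepsilon^2)$. From $\tilde C=C-\sum_ia_iE_i\dot C+O(\varepsilon^2)$ we obtain

$$\tilde C\tilde PU=-G+O(\varepsilon^2),\qquad U^\top\tilde P\tilde Mx=G^\top G\xi+O(\varepsilon^3).\tag{12}$$

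Suppose the network is not redundant. Then $\operatorname{rank}\tilde M\le n-d$, so $\tilde C\tilde P=0$. This identity and the first expansion in (12) hold for arbitrary small ages, which forces $R_i=0$ for every $i$. The second remainder in (12) is then zero. In both cases, therefore, $K=O(\eta)$, and $\gamma$ times that remainder is $O(\varepsilon\eta)$.

Between events, $\tilde P$ is constant and commutes with $\tilde M$. Thus (9) follows from (12), $\dot U=-A$ and $A^\top U=0$.

At an event, (11) and Lemma 1 give

$$D:=\tilde P^+-\tilde P^-=-h_i(A_iU^\top+UA_i^\top)+O(\varepsilon^2).$$

The first line of (10) follows from $z^+-z^-=-Dx$. For the second, the identity $D\tilde P^-=(I-\tilde P^+)D\tilde P^-$ yields

$$\xi^+-\xi^-=U^\top(I-\tilde P^+)\,D\tilde P^-x+U^\top Dz^-.$$

Substitute $U^\top(I-\tilde P^+)=-(B^+)^\top+O(\varepsilon^2)$, $D\tilde P^-x=-h_iA_i\xi^-+O(\varepsilon^2)$ and $U^\top D=-h_iA_i^\top+O(\varepsilon^2)$.

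Finally, $\dot\xi=O(1)$, the jumps of $\xi$ are $O(\varepsilon)$, and $[s,t]$ contains $O(1+(t-s)/\varepsilon)$ events. Hence $\xi$ is slow. ∎

We next solve for the fast variable. Put $W=M+P\succeq cI$ and

$$F_j(t,u)=h_j(t)\sum_{m\ge0}e^{-\gamma(u+m)h_j(t)W(t)},\qquad u\in[0,1].$$

**Lemma 4.** *The function $F_j/\mu$ satisfies the hypotheses of Lemma 2(ii). For $t\ge s_0+2\gamma^{-1/2}$, including just before each event,*

$$z(t)=\sum_jF_j(t,u_j(t))\,A_j(t)\,\xi(t)+O(\mu^2).\tag{13}$$

*Proof.* Summing the geometric series gives $F_j=O(\mu)$. As $u$ runs over $[0,1]$, the eigenvectors of $F_j$ stay fixed and each eigenvalue decreases by $h_j$. The variation in $u$ is therefore $O(\varepsilon)$.

Write $h_jW=\varepsilon Z$, with $Z\succeq cI$ Lipschitz. Duhamel's formula gives $\|e^{-bZ(t)}-e^{-bZ(s)}\|=O(be^{-cb}|t-s|)$ for $b\geq0$. Summing over $b=\gamma\varepsilon(u+m)$ shows that $F_j$ is Lipschitz in $t$ with constant $O(\mu)$.

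By Lemma 1, sums over event times $\sigma\le t$ satisfy, for any fixed $c>0$,

$$\sum_\sigma\varepsilon\,(t-\sigma)^le^{-c\gamma(t-\sigma)}=O(\mu^{l+1}),\qquad l=0,1.\tag{14}$$

The variable $z$ decays at rate at least $c\gamma$ between events and has jumps $O(\varepsilon)$. Hence $z=O(\mu)$ after the time $s_1=s_0+\gamma^{-1/2}$.

Fix $t\ge s_1+\gamma^{-1/2}$. For $s\in[s_1,t]$, (9) gives

$$\dot z(s)=-\gamma W(t)z(s)+O\big(\gamma\mu(\varepsilon+t-s)\big).$$

By (10) and the slowness of $\xi$, the jump at an event $\sigma$ of sensor $j$ is $(h_jA_j\xi)(t)+O(\varepsilon(\mu+t-\sigma))$. Variation of constants and (14) yield

$$z(t)=\sum_j\sum_\sigma e^{-\gamma(t-\sigma)W(t)}\,(h_jA_j\xi)(t)+O(\mu^2),$$

where $\sigma$ runs over the events of sensor $j$ processed since $s_1$.

Number these events backwards by $m=0,1,\dots$, and compare $b=t-\sigma$ with

$$b'=(u_j(t)+m)h_j(t)=\int_\sigma^th_j(t)\dot\phi_j(s)\,ds.$$

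By (7), $b'\ge cb$ and $b'-b=O(b(\varepsilon+b))$. Therefore $e^{-\gamma bW}-e^{-\gamma b'W}=O(\mu e^{-c\gamma b})$, and by (14) replacing $b$ with $b'$ costs $O(\mu^2)$. The terms of $F_j$ still missing have $b'\ge c\gamma^{-1/2}$, and they sum to $O(\mu e^{-c\sqrt\gamma})=O(\mu^2)$. ∎

The last lemma is a standard robustness property, which replaces Floquet theory here.

**Lemma 5.** *Let $\Gamma$ range over a compact set of square matrices with spectral radius $\rho(\Gamma)>0$. As $\sup_k\|\Gamma_k-\Gamma\|\to0$, uniformly,*

$$\limsup_{k\to\infty}k^{-1}\log\|\Gamma_k\cdots\Gamma_1\|=\log\rho(\Gamma)+o(1).$$

*Proof.* By compactness and continuity of $\rho$, we may fix $\Gamma$. Split the space into the generalized eigenspaces of modulus $\rho$ and the remaining ones. For small $\vartheta>0$, choose norms in which $\Gamma$ scales lengths by a factor in $[\rho-\vartheta,\rho+\vartheta]$ on the first part and by at most $\rho-3\vartheta$ on the second. Use the maximum of the two norms.

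Once $\|\Gamma_k-\Gamma\|\le\vartheta$, we have $\|\Gamma_k\|\le\rho+2\vartheta$. Moreover, $\Gamma_k$ preserves the cone where the first component dominates, and scales lengths there by at least $\rho-2\vartheta$. ∎

### 4.1 Proof of Theorem 1

Let $J=(s,t]$ have length at most one, with $s\ge s_0+2\gamma^{-1/2}$. We add up the changes of $\xi$ over $J$.

For the motion between events, insert (7) in (9) and apply Lemma 2(i). The first two moments of the uniform distribution are $1/2$ and $1/3$, so the contribution is

$$-\int_J\Big(\sum_j\frac{h_j}2A^\top A_j+\gamma S\Big)\xi+o(\eta).\tag{15}$$

At an event of sensor $i$ we have $u_i^-=1$ and $a_i^+=0$. By (10) and (13), the jump of $\xi$ is

$$h_i\Big[\sum_{j\ne i}\big(h_ju_jA_j^\top A_i-A_i^\top F_j(\cdot,u_j)A_j\big)-A_i^\top F_i(\cdot,1)A_i\Big]\xi+O(\varepsilon\mu^2).$$

Lemma 2(ii) applies to each term in the bracket, multiplied by $\xi/\mu$. Direct computation gives

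$$\int_0^1F_j(\cdot,u)\,du=(\gamma W)^{-1},\qquad F_i(\cdot,1)=(\gamma W)^{-1}+\frac{h_i}2L\Big(\frac{\gamma h_iW}2\Big)-\frac{h_i}2I.$$

The columns of the $A_j$ lie in the range of $M$, where $W=M$. The first and last terms of $F_i(\cdot,1)$ supply the missing index $j=i$. The events of sensor $i$ therefore contribute

$$\int_J\Big[\sum_j\frac{h_j}2A_j^\top A_i-\frac1\gamma A_i^\top M^\dagger A-\frac{h_i}2A_i^\top L\Big(\frac{\gamma h_iM}2\Big)A_i\Big]\xi+o(\mu).$$

Summing over $i$ and adding (15), we obtain

$$\xi(t)=\xi(s)-\int_s^tK\xi+o(\eta),$$

uniformly in $J$ and in the solution. Gronwall's inequality gives $\xi(t)=X(t,s)\xi(s)+o(\eta)$.

Since $K+K^\top=2Q\succeq0$, the matrices $X(t,s)$ are contractions. The errors over $O(1/\eta)$ consecutive intervals thus sum to $o(1)$. During the initial interval of length $2\gamma^{-1/2}$, both $\xi$ and $X$ change by $o(1)$. Finally, $\xi(s_0)=U(s_0)^\top x(s_0)+O(\varepsilon)$, and $x(t)=U(t)\xi(t)+O(\mu)$ for $t\ge s_0+1$. This proves (4) for $\varepsilon>0$.

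For $\varepsilon=0$, compare with $\varepsilon=\gamma^{-3}$. The two generators of $\Phi$ differ by $O(\gamma^{-2})$, as do those of $X$. All these flows are contractions, so over times $O(\gamma)$ they differ by $o(1)$. This completes (a).

For (b), let $T$ be a period and $H=U(0)^\top U(T)$. Then $U(t+T)=U(t)H$, so $K(t+T)=\mathcal H(K(t))$, where $\mathcal H(Y)=H^\top YH$. The map $\mathcal H$ is orthogonal on a finite-dimensional space. If $\Pi$ is the orthogonal projector onto its fixed space, then $\sum_{k<m}\mathcal H^k=m\Pi+O(1)$. Hence

$$\langle K\rangle=\Pi\Big(\frac1T\int_0^TK\Big),\qquad Y(t):=\int_0^t(K-\langle K\rangle)=O(\eta).\tag{16}$$

Along a solution of $\dot\xi=-K\xi$ of norm at most one, the variable $\bar\xi=(I+Y)\xi$ satisfies $\dot{\bar\xi}=-\langle K\rangle\bar\xi+O(\eta^2)$. Thus $X(s+1/\eta,s)=e^{-\langle K\rangle/\eta}+O(\eta)$.

Put $t_k=k/\eta$, and complete $U(t_k)$ to an orthogonal matrix $V_k$. By (a), uniformly in $k$,

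$$V_k^\top\Phi(t_k,t_{k-1})V_{k-1}=\operatorname{diag}\big(e^{-\langle K\rangle/\eta},0\big)+o(1).$$

As $\langle K\rangle/\eta$ is bounded, Lemma 5 applies. Since $\|\Phi(t,0)\|$ is nonincreasing, the rate can be computed along the times $t_k$, which gives (5). ∎

### 4.2 Proof of Corollary 1

First, $\int_0^TA^\top A\succ0$. Indeed, if $A\xi_0=0$ on $[0,T]$, then $U\xi_0$ is a constant vector in the kernel of every $M(t)$, and Assumption 3 forces $\xi_0=0$. The projector $\Pi$ is a limit of averages of orthogonal conjugations, so $\langle A^\top A\rangle\succ0$ as well.

For $\varepsilon=\beta/\gamma$, the matrices $K_\beta=\gamma K$ and $Q_\beta=\gamma Q$ do not depend on $\gamma$. For fixed $\beta$ we also have $\eta=O(1/\gamma)$. Hence (5) gives

$$f(\beta)=\min\operatorname{Re}\operatorname{spec}\langle K_\beta\rangle\ \ge\ \lambda_{\min}\langle Q_\beta\rangle.\tag{17}$$

Equality holds when $\beta=0$ or $N=1$, because then $\Omega=0$. It also holds when $H$ has simple eigenvalues. In that case $\langle Q\rangle$ and $\langle\Omega\rangle$ commute with $H$ by (16), so both are diagonal in its orthonormal eigenbasis, and $\langle\Omega\rangle$ affects only imaginary parts.

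The first term of $Q_\beta$ is independent of $\beta$, and the third is $\beta^2$ times a positive semidefinite matrix. For the second, note that $s\mapsto sL(\lambda s)$ is strictly increasing for $\lambda>0$, and that $\sum_iA_i^\top A_i\succeq A^\top A/N$. By compactness,

$$Q_{\beta'}-Q_\beta\succeq c(\beta,\beta')A^\top A\quad\text{with }c(\beta,\beta')>0,\qquad\text{for }\beta'>\beta.$$

Thus $\lambda_{\min}\langle Q_\beta\rangle$ is strictly increasing. Since $L(s)\to1$, we also have $Q_\beta\succeq c(1+\beta)A^\top A$ with $c$ independent of $\beta$. Together with (17), this proves (a) and (b).

The last bound reads $Q\succeq c\mu A^\top A$. Without redundancy, $\eta=\mu$ and $K=O(\mu)$, so (5) gives (c). ∎

### 4.3 Proof of Theorem 2

Equation (2) always gives $r\le\gamma\sup\|\tilde M\|=O(\gamma)$. Corollary 1(a) gives $r(\gamma,0)=O(1/\gamma)$ for large $\gamma$. Hence $r(\cdot,0)$ is bounded. Using Corollary 1(c) instead, $r(\cdot,\varepsilon)$ is bounded for every nonredundant network and every small $\varepsilon$.

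Now let $C$ be analytic and $q=n$. The function

$$p(t,a)=\det\sum_iM_i(t-a_i)$$

is analytic, nonnegative and not identically zero. Let $p_\nu(t,a)$ be its first homogeneous Taylor term in $a$ that is not identically zero, with $\nu$ its degree. Then $p_\nu\ge0$, and by periodicity $p=p_\nu+O(\|a\|^{\nu+1})$ uniformly in $t$. By (7) and Lemma 2(i), uniformly in $k$,

$$\varepsilon^{-\nu}\int_{kT}^{(k+1)T}\det\tilde M\,dt\ \longrightarrow\ \int_0^T\!\!\int_{[0,1]^N}p_\nu\Big(t,\Big(\frac{\delta_iu_i}{v_i(t)}\Big)_i\Big)\,du\,dt.$$

The limit is positive, because a nonzero polynomial cannot vanish on a box. Since $\tilde M$ is bounded, $\lambda_{\min}(\tilde M)\ge c\det\tilde M$. The estimate

$$\|\Phi(t,0)\|\le\exp\Big(-\gamma\int_0^t\lambda_{\min}(\tilde M)\Big)$$

then gives (6). If $d=1$, redundancy is equivalent to $q=n$, which proves the last claim. ∎

## 5. Numerical example

Take $n=2$ and one sensor with $C_1(t)=[\cos t\ \ \sin t]$ and threshold $\Delta<1$. Then $v_1=1$ and $R_1=0$, and (3) reduces to

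$$K=\frac\Delta2\coth\frac{\gamma\Delta}2.$$

This case can be solved exactly. Since $\|M(t)-M(s)\|=|\sin(t-s)|$, the events are spaced by $h=\arcsin\Delta$. In rotating coordinates, the map from one event to the next has characteristic polynomial

$$\lambda^2-(1+e^{-\gamma h})(\cos h)\,\lambda+e^{-\gamma h},$$

and $r=-h^{-1}\log\max|\lambda|$. Under continuous communication, $r=\frac12(\gamma-\sqrt{\gamma^2-4})$ for $\gamma\ge2$, and $r=\gamma/2$ otherwise. The table evaluates these expressions at $\gamma=50$.

| $\Delta$ | 0 | 0.02 | 0.05 | 0.1 | 0.2 |
|---|---|---|---|---|---|
| Events per unit time | continuous | 50.0 | 20.0 | 9.98 | 4.97 |
| Exact rate | 0.0200 | 0.0216 | 0.0295 | 0.0508 | 0.1014 |
| Formula (5) | 0.0200 | 0.0216 | 0.0295 | 0.0507 | 0.1000 |

In the last two columns, halving the traffic doubles the rate.

Now add a second copy of the same sensor, with $\Delta_1/\Delta_2$ irrational. Here $A_1=A_2=C_1^\top/2$ and $R_1=-R_2=[\tfrac12\ \ {-\tfrac12}]^\top$, so

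$$K=\frac1{2\gamma}+\sum_{i=1}^2\frac{\Delta_i}8L(\gamma\Delta_i)+\gamma\Big(\frac{(\Delta_1-\Delta_2)^2}8+\frac{\Delta_1^2+\Delta_2^2}{24}\Big).$$

Under continuous communication the second copy only doubles the gain, and the rate never exceeds $1$. With small thresholds, Theorem 2 shows that the rate is unbounded in $\gamma$.

If instead $\Delta_1=\Delta_2$, the two sensors fire together and behave as one sensor with gain $2\gamma$. The rate is then bounded, so Assumption 2 cannot be dropped.

## 6. Conclusion

For smooth regressors of constant deficient rank, with nonvanishing speeds and nonresonant thresholds, we derived the leading-order error dynamics of the event-triggered gradient estimator at high gain and small thresholds. Holding the data adds dissipation. For periodic PE regressors, this reverses the tradeoff between communication and speed. For analytic regressors of full asynchronous rank, it also removes the bound on the achievable rate. The analysis does not cover measurement noise, resonant thresholds, or intermediate ranks $n-d<q<n$ when $\gamma\varepsilon^2$ is unbounded. These are natural next questions.
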